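# Tight Extrapolation Bounds for Interaction Models Trained on Autoregressive Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model that is a sum of $k$-variable terms is often fitted to one score per sequence and then used on sequences from another distribution. Its error is known to grow only polynomially for additive models with independent or well-conditioned Gaussian features. We study sequences of length $d$ generated from left to right, with arbitrary dependence on the past and conditional densities in $[\delta,1/\delta]$. For such sources, the available general bound is the density ratio $\delta^{-d}$. We prove that, for every fixed $k$, the worst-case ratio of target error to source error under marginal overlap is $\exp(\Theta(\sqrt{d\ln(1/\delta)}))$. The upper bound allows general feature spaces and arbitrary square-integrable terms. For additive models on finite alphabets, we identify the leading constant $2\sqrt{\ln 2}$. The same exponent gives the minimax sample complexity of off-policy evaluation and learning under history-dependent logging. If the positions of a discrete sequence are instead generated in uniformly random order, the ratio falls to $\Theta_k((d^2/\delta)^k)$.

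## I. Introduction

Many learning problems provide one score for a whole sequence, such as a slate of recommendations, a generated text, or an episode of decisions. A common model writes this score as a sum of terms, each depending on at most $k$ of the $d$ positions. Such a model may predict well on unseen sequences, provided that every group of $k$ positions is covered by the data. Dong and Ma [1] formalized this as an extrapolation problem: for which source distributions does small source error imply small error on a target with overlapping marginals? The same question governs off-policy evaluation for slates [2] and offline learning from trajectory-wise rewards [3].

Existing answers restrict the dependence among positions. They require independence, Gaussianity, or a Markov structure with well-covered states, or they assume a lower bound on an eigenvalue of the feature covariance. Sequential data often come with a different guarantee. An $\epsilon$-greedy policy or a language model with bounded logits may use its entire history, but it gives every symbol probability at least $\delta$ at every step. To our knowledge, the best general bound for such sources is exponential in $d$, and no superpolynomial lower bound is known. This leaves the following question.

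*Does exploration at every step give polynomial extrapolation, or can dependence on the history force an exponential loss?*

We show that neither is the case, and we determine the rate.

### A. Main Contributions

Write $L=\ln(1/\delta)$. For every autoregressive source with conditional densities in $[\delta,1/\delta]$, we bound the error ratio by $\exp(O(k\sqrt{dL}))$, improving on $\exp(O(dL))$. We also construct a binary source with uniform one-dimensional marginals whose ratio is $\exp(\Omega(\sqrt{kdL}))$. These bounds match for every fixed $k$. Their exponents differ by a factor of $\sqrt k$, which we do not close.

For additive models on finite alphabets, we show that the worst ratio is $\exp((2\sqrt{\ln2}+o(1))\sqrt{dL})$ when $1\ll L\ll d$. We also obtain sample complexity bounds for off-policy evaluation and learning that match in the exponent for fixed $k$.

Finally, we show that the order of generation is responsible for the superpolynomial loss. Under a uniformly random order, the worst ratio is $\Theta_k((d^2/\delta)^k)$. This result covers Markov random fields with bounded local interactions and needs no mixing assumption.

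### B. Related Works

**Extrapolation and Additive Models.** For pairwise Gaussian features and matching marginals, [1] bounds the additive error ratio by $d/\lambda_{\min}$, where $\lambda_{\min}$ is the least eigenvalue of the correlation matrix. A closely related variance inequality appears in [4]. For discrete features, the bound in [1] involves an eigenvalue of a matrix built from the source. Classical stability results for interaction models use a lower bound on the joint density [5], which in our setting is $\delta^d$. More general decompositions are obtained in [6] under a condition on angles between subspaces.

**Learning from Aggregate Scores.** The pseudoinverse estimator for slates has polynomial variance under product logging and under mixtures with the uniform distribution on whole slates [2], [7]. Least-squares redistribution of a total reward is used online in [8] and offline in [3]. The latter assumes a constant lower bound on the least eigenvalue of the trajectory covariance. The results of [9], [10] are polynomial in the horizon and a state-action concentrability coefficient. For a general history-dependent source, the state must contain the whole prefix, and this coefficient can be $\delta^{-d}$.

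**Weak Random Sources.** Our binary sources are those of Santha and Vazirani [11]. Steering a random sequence by a few interventions was studied in [12]. When every coordinate remains random given *all* other coordinates, maximal monomials of a polynomial can be isolated [13]. We use that idea for random orders. It fails for a fixed order, because later symbols can cancel earlier ones. Our proofs also use importance resampling [14] and an exponential drift argument in the style of [15].

## II. Preliminary and Problem Formulation

### A. Interaction Models and Autoregressive Sources

Let $\mathcal X_1,\dots,\mathcal X_d$ be standard Borel spaces with reference probability measures $\mu_i$, and let $\mu=\bigotimes_i\mu_i$. For $1\le k\le d$, the class $\mathcal F_k$ of *order-$k$ models* consists of the functions
$$F(x)=\sum_{|S|\le k}\varphi_S(x_S),\qquad \varphi_S\in L^2(\mu_S).$$
The case $k=1$ is the additive model.

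**Assumption 1 (Autoregressive Source).** Under $P$, the law of $X_i$ given $X_1,\dots,X_{i-1}$ has a density with respect to $\mu_i$ taking values in $[\delta,1/\delta]$.

We call $P$ a *discrete $\delta$-source* if the alphabets are finite and every symbol has conditional probability at least $\delta$ given the past. Each alphabet then has at most $1/\delta$ symbols, so Assumption 1 holds with uniform $\mu_i$.

### B. Error Ratio

**Assumption 2 (Marginal Overlap).** The target $Q$ satisfies $Q_S\le B\,P_S$ for all $|S|\le k$.

The joint law $Q$ may be singular with respect to $P$. Following [1], define
$$\tau_k(P,Q)=\sup_{F\in\mathcal F_k}\frac{\mathbb E_QF^2}{\mathbb E_PF^2},$$
with $0/0=0$. For a discrete $\delta$-source, every $Q$ satisfies Assumption 2 with $B=\delta^{-k}$. On finite alphabets we therefore also define
$$\tau_k(P)=\max_Q\tau_k(P,Q)=\sup_{F\in\mathcal F_k}\frac{\|F\|_\infty^2}{\mathbb E_PF^2}.$$

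**Notations.** A subscript $S$ denotes a subvector or marginal, and $x_{-S}$ is the complementary subvector. Throughout, $\delta\le1/8$ and $L=\ln(1/\delta)$. The symbols $c,C$ denote positive absolute constants whose values may change.

## III. Algorithm

Suppose that the alphabets are finite. We observe $N$ independent pairs $(X^{(j)},Y^{(j)})$, where $X\sim P$, $Y\in[-1,1]$, and $\mathbb E[Y\mid X]=F^*(X)$ for some $F^*\in\mathcal F_k$. The individual terms of $F^*$ are not observed.

**Score Redistribution.** As in [3], [8], we fit all terms jointly to the total score:
$$\widehat F\in\mathop{\rm argmin}_{F\in\mathcal F_k,\ \|F\|_\infty\le1}\ \sum_{j=1}^N\big(F(X^{(j)})-Y^{(j)}\big)^2.\tag{1}$$

**Evaluation and Selection.** We estimate the value $\mathbb E_QF^*$ of a target policy $Q$ by $\mathbb E_Q\widehat F$. To select a sequence, we output $\widehat x\in\arg\max_x\widehat F(x)$.

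The procedure does not need to know $P$ or $\delta$. We study its sample complexity and make no claim about its running time.

## IV. Main Results

### A. Error Ratio for General Autoregressive Sources

**Theorem 1.**

(a) *Suppose that Assumptions 1 and 2 hold and $d\ge L$. Then*
$$\tau_k(P,Q)\le B\exp\big(Ck\sqrt{dL}\big).$$

(b) *Suppose that $d\ge CkL$. There is a discrete $\delta$-source $P$ on $\{-1,1\}^d$ with uniform one-dimensional marginals such that, for uniform $Q$,*
$$\tau_k(P,Q)\ge\delta^{-k}\exp\big(c\sqrt{kdL}\big).$$

Since $B=\delta^{-k}$ is admissible in (b), the worst value of $\tau_k(P,Q)/B$ is $\exp(\Theta(\sqrt{dL}))$ for every fixed $k$.

**Discussion of Proof of Theorem 1.** The source can cancel the contribution of one position by its choices at later positions. When $k\ge2$, its choices also change the coefficients of the remaining variables. We show that on $n$ positions, forcing at most $k$ adaptively chosen symbols keeps $|F|$ within a factor $e^{O(kn)}$ of its maximum. This factor does not depend on the alphabet sizes, so we may treat a block of $w$ positions as one symbol. Forcing then costs $e^{O(kwL)}$ in probability, while the loss in magnitude is $e^{O(kd/w)}$. Balancing the two gives (a).

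The upper density bound in Assumption 1 cannot be dropped. Take $\mu_i=N(0,1)$ and $F=\sum_i\delta^{i/2}x_i$. Draw $X_i$ from $\mu_i$ with probability $\delta$, and otherwise choose it to reset the running sum to zero. Then $\mu_i\le\delta^{-1}P_i$, but $\mathbb E_PF^2=d\delta^{d+1}$ and $\mathbb E_\mu F^2\ge\delta$.

**Corollary 1.** *Consider the setting of Section III, and let $\varepsilon,\beta\in(0,1/4]$.*

(a) *Let $P$ be a discrete $\delta$-source with $d\ge L$. If*
$$N\ge\exp\big(Ck\sqrt{dL}\big)\,\varepsilon^{-2}\ln\frac1{\varepsilon\beta},$$
*then $\|\widehat F-F^*\|_\infty\le\varepsilon$ with probability at least $1-\beta$. On this event, every policy is evaluated within $\varepsilon$, and $\widehat x$ is $2\varepsilon$-optimal.*

(b) *If $d\ge CkL$, there are a discrete $\delta$-source $P$ and a sequence $x^0$ with the following property. Any procedure that estimates $F^*(x^0)$ within $\varepsilon$ with probability at least $3/4$ on every instance needs*
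$$N\ge\exp\big(c\sqrt{kdL}\big)\,\varepsilon^{-2}.$$
*The same bound holds for finding an $\varepsilon$-optimal sequence. Both bounds hold even if $P$ is known.*

### B. Sharp Constant for Additive Models

**Theorem 2.** *Let $\tau^*$ be the supremum of $\tau_1(P)$ over discrete $\delta$-sources of length $d$. Then*
$$2\sqrt{d(L-2)\ln2}-C(L+\ln d)\ \le\ \ln\tau^*\ \le\ 2\sqrt{dL\ln2}+C(L+\ln d).$$
*In particular, $\ln\tau^*\sim2\sqrt{dL\ln2}$ when $L\to\infty$ and $d/L\to\infty$.*

To interpret this result, let $\Phi(x)$ be the vector of position-symbol indicators and let $\Gamma=\mathbb E_P\Phi\Phi^\top$. Then $\tau_1(P)=\max_x\Phi(x)^\top\Gamma^\dagger\Phi(x)$. This is the largest second moment of the weight $\Phi(x)^\top\Gamma^\dagger\Phi(X)$ used by the pseudoinverse estimator [2]. Theorem 2 thus determines its worst-case growth under sequential logging.

### C. Error Ratio under a Random Order

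A *random-order $\delta$-source* is a mixture $P=\frac1{d!}\sum_\pi P_\pi$, where $P_\pi$ is a discrete $\delta$-source when the positions are read in the order $\pi$. One example is a masked generative model that fills one uniformly chosen empty position at a time, giving each symbol probability at least $\delta$. Another is any law with $P(x_i\mid x_{-i})\ge\delta$ for all $i$ and $x$, since such a law is a $\delta$-source in every order.

**Theorem 3.** *For $d\ge2k$, the supremum over random-order $\delta$-sources satisfies*
$$\Big(\frac{d^2}{80k^2\delta}\Big)^k\le\sup_P\tau_k(P)\le2\Big(\frac{36d^2}{\delta}\Big)^k.$$

Randomizing the order therefore makes the ratio polynomial for fixed $k$, with no increase in exploration and no restriction on the source's memory.

## V. Conclusion

For interaction models of fixed order, per-step exploration gives a worst-case error ratio of $\exp(\Theta(\sqrt{d\ln(1/\delta)}))$. Least squares attains the corresponding sample complexity, and a random generation order makes it polynomial. When $k$ grows, our bounds place its contribution to the exponent between $\sqrt k$ and $k$. The exact dependence remains open.

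## Appendix A. Proof Flow of Theorem 1

The upper bound rests on an anti-concentration inequality whose threshold does not depend on the alphabet sizes.

**Lemma 1.** *Let $P$ be a discrete $\alpha$-source on $n$ positions, and let $F$ have order at most $k$. Then*
$$P\Big(|F|\ge\tfrac12\,12^{-kn}\|F\|_\infty\Big)\ge\alpha^k.$$

The next lemma transfers this inequality to general spaces.

**Lemma 2.** *Let $P$ be a source on $n$ positions with conditional densities in $[\alpha,1/\alpha]$. Every $F$ of order at most $k$ satisfies*
$$\mathbb E_\mu F^2\le4^{n+1}\,(3\alpha^{-4})^k\,12^{2kn}\,\mathbb E_PF^2.$$

The lower bound uses a source that steers a weighted sum toward zero.

**Lemma 3.** *There is a number $\gamma=\gamma(\delta)$ with $\max\{L/8,(L-2)\ln2\}\le\gamma^2\le L$ for which the following holds. For every $d$, there are a discrete $\delta$-source $P$ on $\{-1,1\}^d$, invariant under $x\mapsto-x$, and a function $F(x)=\sum_ta_tx_t$ such that*
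$$\sum_ta_t^2\ge\frac1{25d},\qquad\mathbb E_PF^2\le2d\,\delta^{-2}e^{-2\gamma(\sqrt d-1)}.$$

These lemmas are proved in Appendices C, D and E.

**Proof of (a).** Let $w=\lceil\sqrt{d/L}\rceil$. Split the positions into $n=\lceil d/w\rceil$ consecutive blocks of length at most $w$. Any $F\in\mathcal F_k$ has order at most $k$ as a function of the blocks. The conditional block densities lie in $[\alpha,1/\alpha]$, where $\alpha=\delta^w$. Both $n$ and $\ln(1/\alpha)$ are at most $2\sqrt{dL}$. Lemma 2 gives
$$\mathbb E_\mu F^2\le e^{Ck\sqrt{dL}}\,\mathbb E_PF^2.\tag{2}$$

Applying the upper density bound to the positions of $S$, from last to first, shows that $P_S\le\delta^{-|S|}\mu_S$. Hence $Q_S\le B\delta^{-k}\mu_S$ for $|S|\le k$.

Expand each $\varphi_S$ in its orthogonal Hoeffding decomposition under the product measure $\mu_S$ [16]. Each expansion holds $\mu_S$-almost everywhere, and hence $Q_S$-almost everywhere. Collecting terms gives $F=\sum_{|T|\le k}f_T(x_T)$ almost everywhere under both $\mu$ and $Q$, with the $f_T$ orthogonal under $\mu$. There are at most $(d+1)^k$ terms, so
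$$\mathbb E_QF^2\le(d+1)^k\sum_T\mathbb E_Qf_T^2\le B\Big(\frac{d+1}\delta\Big)^k\mathbb E_\mu F^2.$$
Since $\ln(d+1)+L\le C\sqrt{dL}$, combining this with (2) proves (a).

**Proof of (b).** Let $\ell=\lfloor d/k\rfloor$. Place independent copies of the source in Lemma 3 on $k$ blocks of length $\ell$, and fill any remaining positions with fair coins. Symmetry makes each coordinate uniform.

Let $F$ be the product of the $k$ linear functions. It has order $k$, and independence gives
$$\ln\frac{\mathbb E_QF^2}{\mathbb E_PF^2}\ge k\Big(2\gamma(\sqrt\ell-1)-2L-\ln(50\ell^2)\Big).$$
If $\ell/L$ exceeds a sufficiently large constant, the right side is at least $kL+ck\sqrt{\ell L}$. Since $\ell\ge d/(2k)$, this proves (b). ∎

## Appendix B. Proof of Corollary 1

**Upper bound.** The space $\mathcal F_k$ has dimension $D\le(d/\delta)^k$. Its unit ball in the supremum norm therefore has a $1/N$-net of size at most $(3N)^D$.

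For $F$ in this ball, consider the excess loss $(Y-F(X))^2-(Y-F^*(X))^2$. It has mean $\mathbb E_P(F-F^*)^2$, absolute value at most $4$, and variance at most $16$ times its mean. It is also $4$-Lipschitz in $F$ for the supremum norm. The empirical excess loss of (1) is nonpositive. Bernstein's inequality and a union bound over the net thus give, with probability at least $1-\beta$,
$$\mathbb E_P(\widehat F-F^*)^2\le C\,\frac{D\ln(3N)+\ln(1/\beta)}N.$$
Multiplying by $\tau_k(P)$ bounds $\|\widehat F-F^*\|_\infty^2$. By Theorem 1(a) with $B=\delta^{-k}$, we have $D\,\tau_k(P)\le e^{Ck\sqrt{dL}}$. The claim follows.

**Lower bound.** Take $P$ and $F$ from the proof of Theorem 1(b), and put $G=F/\|F\|_\infty$. Then $\max G=1$, $\min G=-1$, and $\mathbb E_PG^2\le e^{-c\sqrt{kdL}}$. Choose $x^0$ with $G(x^0)=1$.

Consider labels $Y\in\{-1,1\}$ under the two instances $F^*=\pm2\varepsilon G$. An $\varepsilon$-accurate estimate at $x^0$ identifies the sign. So does an $\varepsilon$-optimal sequence, because it has $G\ge1/2$ in the first instance and $G\le-1/2$ in the second.

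The Kullback–Leibler divergence between signs with means $u$ and $v$ is at most $(u-v)^2/(1-v^2)$. The divergence between the two samples is therefore at most $\frac{64}3N\varepsilon^2\,\mathbb E_PG^2$. By Pinsker's inequality, success probability $3/4$ on both instances requires divergence at least $1/2$. This proves the claim after adjusting the constants. ∎

## Appendix C. Proof of Lemma 1

Assume $F\ne0$, and fix a symbol $o$ in each alphabet. Every function $G$ has a unique *anchored expansion* $G=\sum_Sg_S(x_S)$ in which $g_S$ vanishes whenever one of its arguments equals $o$. It is given by
$$g_S(x_S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,G(x_T,o_{-T}).\tag{3}$$
If $G$ has order at most $k$, then $g_S=0$ for $|S|>k$.

**Step I: Scores.** Fix a prefix $x_1,\dots,x_t$, and let $G$ be the resulting restriction of $F$. For $S\subseteq\{t+1,\dots,n\}$, define
$$s(S)=\|g_S\|_\infty\prod_{i\in S}6^{\,i-t},\qquad M_j=\max_{|S|=j}s(S),$$
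where an empty maximum is zero. Call level $j$ *stable* if $M_j>0$ and $M_l\le3M_j$ for all $l>j$. Every stable level is at most $k$.

Now fix $x_{t+1}=a$, and use primes for the new restriction and its scores. For $S\subseteq\{t+2,\dots,n\}$, write $S^+=S\cup\{t+1\}$. Then $g'_S=g_S+g_{S^+}(a,\cdot)$, so
$$\big|6^{|S|}s'(S)-s(S)\big|\le s(S^+)/6.\tag{4}$$

**Step II: Preserving stability.** Let $j$ be stable, let $M=M_j$, and let $S^*$ attain $M_j$. For every $a$, (4) gives $M'_j\le\frac32\,6^{-j}M$ and $M'_l\le\frac72\,6^{-l}M$ for $l>j$. In particular,
$$M'_l\le\tfrac32\,6^{-j}M\qquad\text{for all }l\ge j.\tag{5}$$

*Case 1: $t+1\notin S^*$.* For **every** symbol $a$, (4) and stability give
$$M'_j\ge s'(S^*)\ge\tfrac12\,6^{-j}M.$$
By (5), level $j$ remains stable.

*Case 2: $t+1\in S^*$.* Put $T=S^*\setminus\{t+1\}$. The function $g_{S^*}(a,\cdot)$ is the difference between the functions $g'_T$ obtained from the symbols $a$ and $o$. Hence **some** symbol gives $\|g'_T\|_\infty\ge\|g_{S^*}\|_\infty/2$. For that symbol,
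$$M'_{j-1}\ge s'(T)\ge\tfrac12\cdot\tfrac M6\cdot6^{-(j-1)}=\tfrac12\,6^{-j}M.$$
By (5), level $j-1$ is stable.

**Step III: Induction.** We claim that, whenever $j$ is stable at a prefix of length $t$,
$$P\big(|F|\ge12^{-k(n-t)}M_j\ \big|\ x_1,\dots,x_t\big)\ge\alpha^j.\tag{6}$$
At $t=n$, stability forces $j=0$, and $M_0=|F(x)|$. For $t<n$, use backward induction and $\frac12\,6^{-j}\ge12^{-k}$. In Case 1, every next symbol has continuation probability at least $\alpha^j$. In Case 2, the required symbol has probability at least $\alpha$, and its continuation probability is at least $\alpha^{j-1}$. This proves (6).

At $t=0$, choose $j$ to maximize $M_j$. This level is stable, and
$$\|F\|_\infty\le\sum_S\|g_S\|_\infty\le M_j\prod_{i\ge1}(1+6^{-i})\le2M_j.$$
The lemma follows from (6). ∎

## Appendix D. Proof of Lemma 2

Let $m=\lceil\alpha^{-2}\rceil+1\le3\alpha^{-2}$. Draw independent candidates $Z_{i,j}\sim\mu_i$ for $i\le n$ and $j\le m$. Generate a sequence $X'$ as follows. At position $i$, let $p$ be the conditional density of $P$ given the prefix $X'_1,\dots,X'_{i-1}$. Choose $J_i=j$ with probability proportional to $p(Z_{i,j})$, and set $X'_i=Z_{i,J_i}$.

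**Step I: Comparison with $P$.** The candidates at position $i$ are independent of the prefix. Conditional on the prefix, let $U=\frac1{m-1}\sum_{j\ge2}p(Z_{i,j})$. Then
$$\mathbb EU=1,\qquad U\ge\alpha,\qquad\operatorname{Var}U\le\frac1{\alpha(m-1)}.$$
The identity $1/u=2-u+(u-1)^2/u$ yields
$$\mathbb E[1/U]\le1+\frac1{\alpha^2(m-1)}\le2.$$
By symmetry of the candidates, the conditional probability that $X'_i\in A$ is
$$m\,\mathbb E\,\frac{\mathbf 1_A(Z_{i,1})\,p(Z_{i,1})}{p(Z_{i,1})+(m-1)U}\le\frac m{m-1}\,\mathbb E[1/U]\int_Ap\,d\mu_i\le4\int_Ap\,d\mu_i.$$
Thus the law of $X'$ is at most $4^nP$.

**Step II: Applying Lemma 1.** Condition on the entire array $Z$. Each index has conditional probability at least $\alpha^2/m\ge\alpha^4/3$ given the earlier indices. Moreover, the map $J\mapsto F(Z_{1,J_1},\dots,Z_{n,J_n})$ has order at most $k$. Its supremum norm is at least its absolute value at $J=(1,\dots,1)$. Lemma 1 gives
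$$\mathbb E[F(X')^2\mid Z]\ge\tfrac14\,(\alpha^4/3)^k\,12^{-2kn}\,F(Z_{1,1},\dots,Z_{n,1})^2.$$
The vector on the right has law $\mu$. Taking expectations and using Step I proves the lemma. ∎

## Appendix E. Proof of Lemma 3

**Step I: Construction.** Set
$$\lambda=L-\ln2,\qquad b=2\lambda/L\in[4/3,2),\qquad\gamma=\sqrt{\lambda\ln b}.$$
Since $\delta e^\lambda=1/2$ and $(2/b-1)\lambda=\ln2$, we have
$$\delta e^\lambda+(1-\delta)e^{-(2/b-1)\lambda}\le1.\tag{7}$$
Also, $\lambda\ln(\lambda/L)\ge\lambda-L=-\ln2$, so $\gamma^2\ge(L-1-\ln2)\ln2$. Together with $L\ge\ln8$, this gives the stated bounds on $\gamma$, and $\gamma\ge1/2$.

For $1\le t\le d$, define
$$\eta_t=\frac\gamma{2\sqrt{d-t+1}},\qquad T_0=1,\qquad T_t=e^{-\eta_t}T_{t-1},\qquad a_t=T_{t-1}-T_t.$$
Let $r_t=\sum_{i\le t}a_iX_i$, so that $F=r_d$. If $r_{t-1}=0$, let $X_t$ be a fair sign. Otherwise, let $X_t=-\operatorname{sign}(r_{t-1})$ with probability $1-\delta$. This defines a symmetric discrete $\delta$-source.

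We have $\sum_ta_t=1-T_d\ge1-e^{-\gamma/2}\ge1/5$. The Cauchy–Schwarz inequality gives $\sum_ta_t^2\ge1/(25d)$.

**Step II: Drift.** Define
$$z_t=\frac{|r_t|+T_t}{T_t},\qquad p_t=\frac\lambda{\eta_t},\qquad V_t=z_t^{p_t}\ \ (t\ge1),\qquad V_0=0.$$
The quantity $|r_t|+T_t$ is nonincreasing, so $1\le z_t\le e^{\eta_t}z_{t-1}$. The exponents $p_t$ are decreasing. Let $\nu$ be the first time at which $z_t>b$, with $\nu=\infty$ if there is none.

Fix $t\le\min\{\nu,d\}$, so that $z_{t-1}\le b$. If $|r_{t-1}|<a_t$, which includes $t=1$, then $z_{t-1}\le2-e^{-\eta_t}\le e^{\eta_t}$. In this case $V_t\le e^{2\lambda}$.

If $|r_{t-1}|\ge a_t$, then with probability $1-\delta$ we have $|r_t|=|r_{t-1}|-a_t$. On that event,
$$
\begin{aligned}
z_t&=e^{\eta_t}z_{t-1}-2(e^{\eta_t}-1)\\
&\le z_{t-1}\big[1-(2/b-1)(e^{\eta_t}-1)\big]\le z_{t-1}e^{-(2/b-1)\eta_t}.
\end{aligned}
$$
On the complementary event, $z_t\le e^{\eta_t}z_{t-1}$. By (7), the conditional expectation of $V_t$ is at most $z_{t-1}^{p_t}\le V_{t-1}$.

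In both cases, the expected increment is at most $e^{2\lambda}$. Therefore
$$\mathbb EV_{\min\{\nu,d\}}\le de^{2\lambda}.\tag{8}$$

**Step III: Second moment.** Put $\xi=e^{-2\gamma(\sqrt d-1)}$. Summing $1/(2\sqrt j)\ge\sqrt{j+1}-\sqrt j$ gives
$$-\ln T_t\ge\gamma\big(\sqrt{d+1}-\sqrt{d-t+1}\big).$$
Since $p_t\ln b=2\gamma\sqrt{d-t+1}$, it follows that
$$T_d^2\le\xi,\qquad T_{t-1}^2\le\xi\,b^{p_t}\quad(1\le t\le d).$$

If $\nu>d$, then $r_d^2\le T_d^2\le\xi$. If $\nu\le d$, then $|r_d|\le|r_{\nu-1}|+T_{\nu-1}\le2T_{\nu-1}$, and hence $r_d^2\le4\xi b^{p_\nu}\le4\xi V_\nu$. By (8) and $e^{2\lambda}=1/(4\delta^2)$,
$$\mathbb E_Pr_d^2\le(1+4de^{2\lambda})\,\xi\le2d\,\delta^{-2}\xi.\qquad∎$$

## Appendix F. Proof of Theorem 2

The lower bound follows from Lemma 3, because $\|F\|_\infty^2\ge\sum_ta_t^2$.

For the upper bound, write $F=f_0+\sum_if_i(x_i)$ with $\max f_i=-\min f_i=h_i$. Put $R_t=\sum_{i>t}h_i$ and $\sigma=(\mathbb E_PF^2)^{1/2}$.

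Fix $s\le t$ and condition on the first $s$ symbols. Let $e$ be the sign of $f_0+\sum_{i\le s}f_i(X_i)$, with $e=1$ at zero. With probability at least $\delta^{t-s}$, we have $f_i(X_i)=eh_i$ for all $s<i\le t$. On that event, $|F|\ge R_s-2R_t$. Hence
$$R_s\le2R_t+\sigma\delta^{-(t-s)/2}.\tag{9}$$

Let $J=\lceil\sqrt{dL/\ln2}\rceil$ and $m_j=\lceil2(J-j)\ln2/L\rceil$ for $0\le j<J$. Then $\sum_jm_j\ge J(J+1)\ln2/L\ge d$. Apply (9) along consecutive blocks of lengths $m_0,m_1,\dots$, truncated at $d$. Since $R_d=0$,
$$R_0\le\sigma\sum_{j<J}2^j\delta^{-m_j/2}\le\sigma J\,2^J\delta^{-1/2}.$$
Finally, $|f_0|\le\sigma+R_0$, so $\|F\|_\infty\le\sigma+2R_0$. It follows that
$$\ln\tau_1(P)\le2J\ln2+L+2\ln(3J)\le2\sqrt{dL\ln2}+C(L+\ln d).\qquad∎$$

## Appendix G. Proof of Theorem 3

**Upper bound.** Let $F=\sum_Sg_S$ be the anchored expansion. Put $A_j=\sum_{|S|=j}\|g_S\|_\infty$ and $\sigma=(\mathbb E_PF^2)^{1/2}$.

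Fix $j\le k$ and an order $\pi$, and let $S$ be its last $j$ positions. After fixing $X_{-S}$, the anchored coefficient of $S$ is $\sum_{T\supseteq S}g_T(\cdot,X_{T\setminus S})$. By (3),
$$\|g_S\|_\infty\le2^j\max_y|F(y,X_{-S})|+\sum_{T\supsetneq S}\|g_T\|_\infty.$$
Under $P_\pi$, every completion $y$ has conditional probability at least $\delta^j$. The expected maximum is therefore at most $\delta^{-j/2}(\mathbb E_{P_\pi}F^2)^{1/2}$.

For uniform $\pi$, the set $S$ is uniform among sets of size $j$. Averaging and applying Jensen's inequality gives
$$A_j\le\binom dj2^j\delta^{-j/2}\sigma+\sum_{l>j}\binom ljA_l.$$
With $u_j=j!A_j$ and $K=(2d/\sqrt\delta)^k\sigma$, this implies
$$u_j\le K+\sum_{l=j+1}^k\frac{u_l}{(l-j)!}.$$
Since $e^{1/3}-1<2/5$, downward induction yields $u_j\le3^{k-j}K$. Thus $\|F\|_\infty\le\sum_jA_j\le e^{1/3}3^kK$. Squaring proves the upper bound.

**Lower bound.** Let $\ell=2\lfloor d/(2k)\rfloor\ge d/(2k)$ and $\theta=\delta/(1-\delta)$. On $\{-1,1\}^\ell$, put $s(x)=\frac12\sum_ix_i$, and take the law proportional to $\theta^{|s(x)|}$.

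Flipping one coordinate changes $|s|$ by exactly one. Every conditional probability given all other coordinates is therefore $\delta$ or $1-\delta$, so this law is a $\delta$-source in every order. Since the central binomial coefficient is the largest, the probability that $s=j$ is at most $\theta^{|j|}$. Hence
$$\mathbb Es^2\le2\sum_{j\ge1}j^2\theta^j=\frac{2\delta(1-\delta)}{(1-2\delta)^3}\le5\delta,\qquad\|s\|_\infty=\ell/2.$$

Take $k$ independent blocks, fill the remaining positions with fair coins, and let $F$ be the product of the $k$ functions $s$. Then
$$\tau_k(P)\ge\Big(\frac{\ell^2}{20\delta}\Big)^k\ge\Big(\frac{d^2}{80k^2\delta}\Big)^k.\qquad∎$$
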